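# MINIMAX ESTIMATION OF THE LOG-DENSITY OF A RANDOM FUNCTION UNDER GEOMETRIC EIGENVALUE DECAY

Claude

*Autonomous unpublished manuscript*

The log-density of Delaigle and Hall (2010) averages the logarithms of the first $r$ principal component score densities. It approximates small-ball probabilities when $r$ is large, but its estimation was justified for fixed $r$. We determine how well it can be estimated from $n$ fully observed curves, for every $n$ and $r$. We consider centred random functions with geometrically decreasing eigenvalues and independent sub-Gaussian scores, whose densities have $\beta\ge2$ bounded derivatives. At functions whose scores are bounded and have density bounded away from zero, the minimax absolute error is of exact order

$$n^{-1/2}+(nr)^{-\beta/(2\beta+1)}+\Big\{\frac{\min(r,n)}{n\log n}\Big\}^{\beta/2}+\Big(1-\frac nr\Big)_+ .$$

Thus uniformly consistent estimation is possible if and only if $\limsup r/n\le1$, and the parametric rate is attainable in an explicit window of dimensions. The lower bound holds even if the eigenvalues are known. The upper bound rests on a description of all but a vanishing fraction of the empirical principal components as regression residuals.

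**1. Introduction.** Delaigle and Hall (2010) proposed measuring the density of a random function $X$ at a function $x$ by $\ell(x\mid r)=r^{-1}\sum_{j\le r}\log f_j(x_j)$. Here $f_j$ is the density of the $j$th principal component score of $X$, and $x_j$ is the corresponding score of $x$. For independent scores and exponentially decreasing eigenvalues, they showed that $r\ell(x\mid r)$ gives the leading dependence on $x$ of $\log P(\|X-x\|\le h)$. The dimension $r$ plays the role of resolution, and diverges as $h\to0$.

Their estimation theory, on the other hand, treats one fixed component. The related results of Biau and Mas (2012) and Bongiorno and Goia (2017), on estimators of joint score densities, also keep the dimension fixed. Dai, Müller and Yao (2017) let it diverge in order to prove that a classifier based on score densities is asymptotically perfect. We know of no earlier lower bound for estimating $\ell(x\mid r)$ in growing dimension, and of no result that identifies the finest resolution a sample can support.

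In this paper we give matching upper and lower bounds for all $n$ and $r$, under the conditions in Section 2.1. At first, increasing $r$ makes the problem easier, since errors in different components average out. Later it makes the problem harder, since an imperceptible rotation of the eigenfunctions adds a combination of early scores to a late one. The added term is nearly Gaussian. It hides the fine structure of $f_j$ when $j$ is less than $n$, and can hide $f_j$ altogether when $j$ is appreciably greater.

The upper bound needs empirical principal components whose index is nearly $n$. Under exponential decay, the perturbation series of Wahl (2019) reach indices up to a small multiple of $n$. We expand instead about the Gram–Schmidt orthogonalisation of the scores. That factorisation was used by Takemura and Sheena (2005) for Wishart matrices of fixed dimension with eigenvalue ratios tending to zero, and our argument is related to the theory of graded matrices in Barlow and Demmel (1990).

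Several other ideas are borrowed. The distortion of residual distributions in large linear models was studied by Mammen (1996), and El Karoui and Purdom (2018) used deconvolution to undo it. Deconvoluting kernels, and logarithmic rates under Gaussian noise, go back to Carroll and Hall (1988) and Stefanski and Carroll (1990). Unbiased estimation of an approximant to an additive functional is the method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The Fourier sum in our lower bound resembles the smoothing argument for lattices of Micciancio and Regev (2007).

Section 2 states the main result and its consequences. Section 3 describes the empirical principal components and constructs the estimator. Section 4 gives the construction behind the lower bound. Proofs are in Section 5, and the Appendix treats small-ball probabilities.

## 2. Main result and its consequences.

2.1. *The model.* Let $X$ be a random element of $L_2(\mathcal I)$ with mean zero, where $\mathcal I$ is a compact interval. Suppose its covariance has eigenvalues $\theta_j$ and an orthonormal basis of eigenfunctions $\psi_j$. The scores of a function $y$ are $y_j=\theta_j^{-1/2}\int_{\mathcal I}y\psi_j$, so the scores $X_j$ of $X$ have mean zero and variance one. We wish to estimate

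$$\ell(x\mid r)=\frac1r\sum_{j=1}^r\log f_j(x_j)\tag{2.1}$$

from $x$ and independent copies $X_{[1]},\dots,X_{[n]}$ of $X$.

Fix $q\in(0,1)$, an integer $\beta\ge2$, and $M,B>0$. Let $\mathcal C$ be the class of pairs $(P,x)$, where $P$ is the law of $X$, such that the $X_j$ are independent and, for all $j$,

$$0<\theta_{j+1}\le q\theta_j,\tag{2.2}$$

$$E\exp(X_j^2/B)\le2,\qquad f_j\in C^\beta(\mathbb R),\qquad\max_{0\le k\le\beta}\|f_j^{(k)}\|_\infty\le B,\tag{2.3}$$

$$|x_j|\le M,\qquad f_j(x_j)\ge1/B.\tag{2.4}$$

We take $B$ so large that the standard normal density $\phi$ satisfies the inequalities in (2.3) strictly, and $\phi(M)>1/B$. Note that $|\ell(x\mid r)|\le\log B$ on $\mathcal C$.

Condition (2.2) is a uniform version of the assumptions of exponential decay and distinct eigenvalues in Delaigle and Hall (2010). Their smoothness condition (4.4) corresponds to $\beta=2$. Our tail condition is stronger than their moment condition.

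Throughout, $c$, $C$ and $n_0$ are positive constants that depend only on $q,\beta,M,B$ and may change between appearances.

2.2. *The minimax rate.* Define

$$\mathcal R(n,r)=\inf_{\hat\ell}\sup_{(P,x)\in\mathcal C}E|\hat\ell-\ell(x\mid r)|,$$

where the infimum is over measurable functions of $x$ and the data. Let $\mathcal R_\theta(n,r)$ be the same quantity for the subclass $\mathcal C_\theta$ with a given eigenvalue sequence $\theta$. Put

$$\rho(n,r)=n^{-1/2}+(nr)^{-\beta/(2\beta+1)}+\Big\{\frac{\min(r,n)}{n\log n}\Big\}^{\beta/2}+\Big(1-\frac nr\Big)_+.\tag{2.5}$$

THEOREM 2.1. *For all $n\ge2$, all $r\ge1$ and every $\theta$ satisfying (2.2),*

$$c\,\rho(n,r)\le\mathcal R_\theta(n,r)\le\mathcal R(n,r)\le C\rho(n,r).$$

The next result is immediate.

COROLLARY 2.1. *Let $r=r(n)$ and $n\to\infty$. Then $\mathcal R(n,r)\to0$ if and only if $\limsup r/n\le1$. Moreover, $\mathcal R(n,r)=O(n^{-1/2})$ if and only if $n^{1/(2\beta)}=O(r)$ and $r=O(n^{1-1/\beta}\log n)$.*

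When $\beta=2$ the rate is as follows.

| Dimension | Order of minimax error |
|---|---|
| $1\le r\le n^{1/4}$ | $(nr)^{-2/5}$ |
| $n^{1/4}\le r\le n^{1/2}\log n$ | $n^{-1/2}$ |
| $n^{1/2}\log n\le r\le n$ | $r/(n\log n)$ |
| $r\ge n$ | $(\log n)^{-1}+1-n/r$ |

The barrier at $r=n$ is due to ignorance of the eigenfunctions. If the scores were observed, an average of truncated logarithms of kernel estimators would be consistent uniformly in $r$. The proof shows that the barrier is present even at the mean curve $x=0$, whose scores are known. Faster eigenvalue decay does not move it, although it makes the data look increasingly low-dimensional.

2.3. *Small-ball probabilities.* Theorem 2.1 also applies to the quantity for which $\ell$ is a surrogate. Write $p(x\mid h)=P(\|X-x\|\le h)$.

COROLLARY 2.2. *Let $\theta$ satisfy (2.2), and suppose $\theta_{r+1}<4B^4h^2\le\theta_r$. If $n\ge n_0$ and $r\ge n^{1/2}\log^3n$, then the minimax absolute error for estimating $\log p(x\mid h)$ over $\mathcal C_\theta$ lies between $c\,r\rho(n,r)$ and $C\,r\rho(n,r)$.*

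The approximation of Delaigle and Hall has remainder $o(r)$. In the range of the corollary, with known eigenvalues, that accuracy can be achieved from data exactly when $\limsup r/n\le1$, whether or not the estimator uses the surrogate.

## 3. Estimation of principal component scores and of the log-density.

3.1. *Empirical scores as regression residuals.* We estimate the components from the first $m$ curves and retain $r_0$ of them, where

$$n/2\le m\le n,\qquad(\log n)^{-\beta}\le\eta\le1/2,\qquad1\le r_0\le(1-\eta)m.\tag{3.1}$$

Put $\tau=(r_0/n)^{1/2}$. We write $a\lesssim a'$ if $|a|\le C\eta^{-C}a'$, and $a=\tilde O(a')$ if $|a|\le C(\log n)^Ca'$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms of a matrix.

Let $\hat\theta_1\ge\hat\theta_2\ge\cdots$ and $\hat\psi_j$ be the eigenvalues and eigenfunctions of $m^{-1}\sum_{i\le m}X_{[i]}\otimes X_{[i]}$. For a function $y$ and $j\le m$, define

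$$\kappa_j=1-\frac{j-1}m,\qquad\hat y_j=\Big(\frac{\kappa_j}{\hat\theta_j}\Big)^{1/2}\int_{\mathcal I}y\hat\psi_j=\sum_{s\ge1}A_{js}y_s.\tag{3.2}$$

The last identity defines a random vector $A_j\in\ell_2$.

Let $z_s\in\mathbb R^m$ contain the true $s$th scores of the first $m$ curves. Put $Z_j=(z_1,\dots,z_j)$ and $S_j=Z_j^TZ_j$. For $s>j$, let $\gamma_{sj}=S_j^{-1}Z_j^Tz_s$ be the coefficient vector in the regression of $z_s$ on $Z_j$. We pad it with zeros, and set $\gamma_{s0}=0$. With $e_s$ the $s$th unit vector of $\ell_2$, put

$$t_{sj}=e_s-\gamma_{sj},\qquad t_j=t_{j,j-1},\qquad\tilde x_j=t_j\cdot x,$$

where in scalar products we identify $x$ with its sequence of scores. Thus $\tilde x_j$ is the error made when the fitted regression is used to predict $x_j$ from $x_1,\dots,x_{j-1}$.

THEOREM 3.1. *Assume $(P,x)\in\mathcal C$, (3.1) and $n\ge n_0$. There are an event $\mathcal E$ and variables $\Delta_j\ge0$, determined by the first $m$ curves, such that $P(\mathcal E)\ge1-n^{-2}$, $E\Delta_j\le Cn^{-1/2}$, and the following holds on $\mathcal E$. For each $j\le r_0$ and a suitable sign of $\hat\psi_j$, we have $\Delta_j\le Cn^{-1/2}\log^2n$ and*

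$$\Big|\frac{\hat\theta_j}{\kappa_j\theta_j}-1\Big|+|A_j-t_j|\lesssim\Delta_j,\qquad|\hat x_j-\tilde x_j|\lesssim(1+\tau\log n)\Delta_j.\tag{3.3}$$

It will follow that the estimated score of a new curve is its true score plus nearly Gaussian noise, and that the same is true of $x$. The respective noise variances are approximately

$$v_j=\kappa_j^{-1}-1,\qquad\hat w_j=\frac1m\sum_{k<j}\hat x_k^2/\kappa_k.\tag{3.4}$$

We therefore deconvolve twice, once to estimate $f_j$ and once to evaluate its logarithm at $x_j$.

3.2. *The estimator when $r\le n/4$.* Let $G$ be a smooth, compactly supported function that equals the logarithm on $[1/B,B]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, even, supported on $[-1,1]$ and equal to 1 near zero. Define

$$W_{b,v}(u)=\frac1{2\pi}\int e^{-itu}\chi(bt)e^{vt^2/2}\,dt.$$

Take $m=\lceil n/2\rceil$, $\eta=1/2$ and $r_0=r$. With $\epsilon=1/(20\beta)$ and a large constant $C_1$, put

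$$\bar v=C_1r/n,\qquad b=\max\Big\{n^{-1/(2\beta)},\ (nr)^{-1/(2\beta+1)},\ \Big(\frac{\bar v}{\epsilon\log n}\Big)^{1/2}\Big\}.\tag{3.5}$$

The estimator is given by

$$\hat f_j(u)=\frac1{n-m}\sum_{i>m}W_{b,v_j}(u-\hat X_{[i]j}),\qquad\hat\ell=\frac1r\sum_{j\le r}\{W_{b,\hat w_j\wedge\bar v}*G(\hat f_j)\}(\hat x_j).\tag{3.6}$$

3.3. *The estimator when $r>n/4$.* Now $v_j$ may be unbounded, and we use moments. Take

$$\eta=(\log n)^{-\beta/2},\qquad m=n-\lceil\eta n\rceil,\qquad r_0=\min\{r,\lfloor(1-\eta)m\rfloor\}.$$

Let $\zeta$ denote a standard normal variable. The Hermite polynomials $H_l(y;v)=E(y+iv^{1/2}\zeta)^l$ satisfy $EH_l(y+v^{1/2}\zeta;v)=y^l$. With a small constant $c_1$ and a large constant $C_2$, put

$$k_j=\Big\lfloor\frac{c_1\log n}{\log(2+v_j)}\Big\rfloor,\qquad b_j=C_2k_j^{-1/2},$$

$$\hat\mu_{jl}=\frac1{n-m}\sum_{i>m}H_l(\hat X_{[i]j};v_j),\qquad\hat f_j=\sum_{0\le l<k_j}\frac{(-1)^l}{l!}\,\hat\mu_{jl}W_{b_j,0}^{(l)}.\tag{3.7}$$

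Let $d=\lceil(\log n)^{1/2}\rceil$. For continuous $g$, let $Vg(y)=\sum_{l<2d}\lambda_l(g)y^l$ be the de la Vallée Poussin mean of order $d$ of the Chebyshev series of $g$ on $[-M,M]$. The operator $V$ is linear. With supremum norms taken on that interval, it has the classical properties

$$\|Vg\|_\infty\le3\|g\|_\infty,\qquad|\lambda_l(g)|\le C^d\|g\|_\infty,\qquad\|Vg-g\|_\infty\le Cd^{-\beta}\max_{k\le\beta}\|g^{(k)}\|_\infty,\tag{3.8}$$

the last for $g\in C^\beta$. Define

$$Q(g;y,w)=\sum_{l<2d}\lambda_l(g)H_l(y;w),\qquad\hat\ell=\frac1r\sum_{j\le r_0}Q\{G(\hat f_j);\hat x_j,\hat w_j\}.\tag{3.9}$$

3.4. *Risk of the estimator.* In both cases we truncate $\hat\ell$ to $[-\log B,\log B]$, and if $n<n_0$ we set $\hat\ell=0$. By symmetry, $\hat\ell$ does not depend on the signs of the $\hat\psi_j$. Its tuning uses the constants that define $\mathcal C$, but not the eigenvalues.

THEOREM 3.2. *For suitable $C_1,C_2,c_1$, and all $n\ge2$ and $r\ge1$,*

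$$\sup_{(P,x)\in\mathcal C}E|\hat\ell-\ell(x\mid r)|\le C\rho(n,r).$$

## 4. Constructions leading to the lower bound.

4.1. *Rotations that imitate regressions.* Fix $\theta$ satisfying (2.2). Put $\nu=\max(n,r)$ and $\Theta_r=\mathrm{diag}(\theta_1,\dots,\theta_r)$. The next lemma shows that a rotation can add an almost arbitrary combination of early scores to late ones, while leaving the early ones essentially unchanged.

LEMMA 4.1. *Let $\nu\ge n_0$, and let $I,J\subset\{1,\dots,r\}$ satisfy $\min J-\max I\ge\log^2\nu$. To each $r\times r$ matrix $\Gamma$ that vanishes outside $J\times I$ we can assign, continuously, an orthogonal matrix $O$ with the following property. If $\|\Gamma\|_F\le\nu^6$, then $T=\Theta_r^{-1/2}O\Theta_r^{1/2}$ satisfies*

$$\|T-(\mathrm{Id}+\Gamma)\|+\|T^{-1}-(\mathrm{Id}-\Gamma)\|\le\nu^{-20}.\tag{4.1}$$

4.2. *Indistinguishable populations.*

THEOREM 4.1. *Let $\theta$ satisfy (2.2), $n\ge n_0$ and $r\ge1$. There are a function $x$ and two prior distributions on $\{P:(P,x)\in\mathcal C_\theta\}$ such that:*

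(a) *$\ell(x\mid r)$ is constant under each prior, and its two values differ by at least $c\rho(n,r)$;*

(b) *the two marginal distributions of the sample are within total variation distance $3/4$.*

If the two values differ by $a$, then the sum of the two Bayes risks of any estimator is at least $a/4$. This gives the lower bound in Theorem 2.1 for $n\ge n_0$. It extends to smaller $n$ because $\mathcal R_\theta(n,r)$ is nonincreasing in $n$, $\rho$ is bounded, and $\rho(n_0,r)\ge n_0^{-1/2}$. Hence Theorems 3.2 and 4.1 imply Theorem 2.1.

## 5. Technical arguments.

We assume throughout that $n\ge n_0$.

5.1. *Proof of Theorem 3.1.* We use three known inequalities. Let $z$ have independent entries with mean zero and variance one, satisfying (2.3). For a fixed vector $a$, a fixed matrix $N$ and $t\ge1$,

$$P(|a\cdot z|>t|a|)\le2e^{-ct^2},\qquad P(|z^TNz-\operatorname{tr}N|>t\|N\|_F)\le2e^{-ct}.\tag{5.1}$$

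The second is a form of the Hanson–Wright inequality [Rudelson and Vershynin (2013)]. Next, consider an $l\times k$ matrix, $l\ge k$, with independent entries of this kind and identically distributed rows. By Theorem 2 of Livshyts (2021), for small $t>0$ its least singular value satisfies

$$P\{s_{\min}<t(\sqrt{l+1}-\sqrt k)\}\le\{Ct\log(1/t)\}^{l-k+1}+e^{-cl}.\tag{5.2}$$

*Step 1: the event $\mathcal E$.* Let $o_1,\dots,o_m$ be the Gram–Schmidt orthonormalisation of $z_1,\dots,z_m$. Put $R_{ks}=m^{-1/2}o_k\cdot z_s$, so that $R$ is an upper triangular $m\times\infty$ matrix with positive diagonal. Define $\delta=n^{-1/2}\log^2n$ and

$$\omega_j=Z_{j-1}S_{j-1}^{-1}(x_1,\dots,x_{j-1})^T,\qquad w_j=|\omega_j|^2,$$

with $\omega_1=0$. Then $t_{sj}\cdot x=x_s-\omega_{j+1}\cdot z_s$. We claim that, with probability at least $1-n^{-2}$,

$$|R_{kk}^2-\kappa_k|\le\delta,\qquad|R_{ks}|\le(s-k)\delta\qquad(k\le m,\ s>k),\tag{5.3}$$

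$$w_j\lesssim\tau^2,\qquad\|\omega_j\|_\infty\lesssim\tau\delta\qquad(j\le r_0+1),\tag{5.4}$$

$$|t_{sj}|\lesssim s-j,\qquad|t_{sj}\cdot x|\lesssim(s-j)(1+\tau\log n)\qquad(0\le j\le r_0,\ s>j),\tag{5.5}$$

$$\|\gamma_{j,j-1}\|_\infty\lesssim\delta,\qquad\big||\gamma_{j,j-1}|^2-v_j\big|\lesssim\tau\delta\qquad(j\le r_0).\tag{5.6}$$

Each use of (5.1) below has failure probability $O\{\exp(-c\log^2n)\}$. The factors $s-k$ and $s-j$ make these probabilities summable in $s$, so a union bound suffices.

First apply (5.2), with $t$ a small constant, to $Z_{r_0}$ with any one row deleted. Outside an event of probability $Cme^{-c\eta m}$, we obtain $\|S_j^{-1}\|\lesssim n^{-1}$ for all $j\le r_0$. The same bound holds for the matrices $S_{j,(i)}$ computed without row $i$.

Result (5.3) follows from (5.1). Indeed, $o_k$ is independent of $z_s$ for $s>k$, and $mR_{kk}^2$ is the squared length of the projection of $z_k$ on an independent subspace of dimension $m-k+1$.

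With $x'=(x_1,\dots,x_{j-1})^T$ we have $w_j=x'^TS_{j-1}^{-1}x'\lesssim\tau^2$. By the Sherman–Morrison formula, the $i$th entry of $\omega_j$ is bounded in modulus by the scalar product of row $i$ of $Z_{j-1}$ with $S_{j-1,(i)}^{-1}x'$. That vector is independent of the row, and its norm is $\lesssim\tau n^{-1/2}$. This gives (5.4).

Result (5.5) follows from the bounds $|z_s|\le2n^{1/2}(s-j)$ and $|\omega_{j+1}\cdot z_s|\le(s-j)|\omega_{j+1}|\log n$, both supplied by (5.1).

The $k$th entry of $\gamma_{j,j-1}$ is the scalar product of $z_j$ with an independent vector of squared norm $(S_{j-1}^{-1})_{kk}\lesssim n^{-1}$. Also, $|\gamma_{j,j-1}|^2$ is a quadratic form in $z_j$, whose matrix has trace $\operatorname{tr}S_{j-1}^{-1}$ and Frobenius norm $\lesssim\tau n^{-1/2}$. Finally, $1/(S_{j-1}^{-1})_{kk}$ is the squared distance from $z_k$ to the span of the other columns of $Z_{j-1}$. By (5.1) it is within $n\delta$ of $m-j+2$, so $|\operatorname{tr}S_{j-1}^{-1}-v_j|\lesssim\tau^2\delta$. This proves (5.6).

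Let $\mathcal E$ be the event on which (5.3)–(5.6) hold, and put

$$\Delta_j=\delta^2+|R_{jj}^2-\kappa_j|+\sum_{k\ge1,\,k\ne j}q^{|k-j|/2}|R_{k\wedge j,k\vee j}|.$$

By (5.1), $E\Delta_j\le Cn^{-1/2}$, and by (5.3), $\Delta_j\le C\delta$ on $\mathcal E$. The rest of the argument is deterministic and takes place on $\mathcal E$.

*Step 2: eigenvalues.* Put $\Theta=\mathrm{diag}(\theta_1,\theta_2,\dots)$. In the basis $(\psi_s)$ the empirical covariance is $\Theta^{1/2}R^TR\Theta^{1/2}$. Its nonzero eigenvalues are those of the $m\times m$ matrix $D=R\Theta R^T$. By (2.2) and (5.3), for $k<l$,

$$D_{kk}=\theta_k\{R_{kk}^2+O(\delta^2)\},\qquad|D_{kl}|\le C\theta_l\{|R_{kl}|+(l-k)\delta^2\}\le C\theta_l(l-k)\delta.\tag{5.7}$$

Apply Gershgorin's theorem to the matrix $(D_{kl}q^{(k-l)/2})$, which is similar to $D$. Its $k$th disc lies within distance $C\delta\theta_k$ of $\kappa_k\theta_k$. Since $\kappa_j\ge\eta$ for $j\le r_0$, each of the first $r_0$ discs lies strictly to the right of all later ones. Hence, for $j\le r_0$ and $k\ne j$,

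$$\hat\theta_j=\theta_j\{\kappa_j+O(\delta)\},\qquad|D_{kk}-\hat\theta_j|\ge c\eta\max(\theta_j,\theta_k).\tag{5.8}$$

*Step 3: eigenvectors.* Fix $j\le r_0$, and let $Du=\hat\theta_ju$ with $|u|=1$ and $u_j\ge0$. For $k\ne j$, (5.7) gives

$$\sum_{l\ne k}|D_{kl}|q^{|l-j|/2}\le C\delta q^{|k-j|/2}\max(\theta_j,\theta_k).\tag{5.9}$$

Indeed, if $k<j$ then the $l$th term is at most $C\delta\theta_kq^{(j-k)/2}|k-l|q^{|k-l|/2}$. If $k>j$ then the sum is at most $C\delta\theta_k(k-j)$, and $\theta_k\le q^{k-j}\theta_j$.

Let $\mu=\max_l|u_l|q^{-|l-j|/2}$. The $k$th eigenvector equation, with (5.8) and (5.9), gives $|u_k|q^{-|k-j|/2}\lesssim\delta\mu$ for $k\ne j$. The maximum is therefore attained at $l=j$. Thus $\mu\le1$ and $|u_k|\lesssim\delta q^{|k-j|/2}$. Substituting this bound into the same equations, and into the $j$th, we obtain

$$|u_k|\lesssim q^{|k-j|/2}(|R_{k\wedge j,k\vee j}|+\delta^2)\quad(k\ne j),\qquad|\hat\theta_j-D_{jj}|\lesssim\delta^2\theta_j.\tag{5.10}$$

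This proves the eigenvalue bound in (3.3). It also shows that $1-u_j+\sum_{k\ne j}|u_k|\lesssim\Delta_j$.

*Step 4: scores.* The coordinates of $\hat\psi_j$ are $\hat\theta_j^{-1/2}\Theta^{1/2}R^Tu$. Hence $A_j=\kappa_j^{1/2}a$, where $a=\hat\theta_j^{-1}\Theta R^Tu$. By (5.3) and Step 3, $|a_s|\lesssim q^{s-j}\{|R_{js}|+(s-j)\delta^2\}$ for $s>j$. Therefore

$$\sum_{s>j}(s-j)|a_s|\lesssim\Delta_j.$$

We find the other entries of $a$ from the first $j$ rows of the identity $Ra=u$. The inverse of the leading $j\times j$ block of $R$ has columns $t_k/R_{kk}$, and it maps $(R_{1s},\dots,R_{js})^T$ to $\gamma_{sj}$. Consequently

$$a=\sum_{k\le j}\frac{u_k}{R_{kk}}\,t_k+\sum_{s>j}a_st_{sj}.$$

Here $R_{kk}^2\ge\eta/2$ for $k\le j$, and $|\kappa_j^{1/2}u_j/R_{jj}-1|\lesssim\Delta_j$. The remaining parts of (3.3) now follow from (5.5). ∎

5.2. *Preliminaries for Theorem 3.2.* Since the loss is bounded, the complement of $\mathcal E$ contributes $O(n^{-2})$ to the risk. On $\mathcal E$ we ignore the final truncation, which can only reduce the loss. Let $E'$ denote expectation given the first $m$ curves.

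The estimated score of a new curve is $Y_j=\sigma_jX_j+\sum_{s\ne j}A_{js}X_s$, where $\sigma_j=A_{jj}$. On $\mathcal E$, (3.3) and (5.6) give

$$|\sigma_j-1|\lesssim\Delta_j,\qquad\max_{s\ne j}|A_{js}|=\tilde O(n^{-1/2}),\qquad\sum_{s\ne j}A_{js}^2=v_j+\tilde O(\tau n^{-1/2}).\tag{5.11}$$

Note that $\tau\ge n^{-1/2}$ and $v_j\lesssim\tau^2$. The formula for the inverse in Step 4 gives $w_j=m^{-1}\sum_{k<j}\tilde x_k^2/R_{kk}^2$. Comparing this with (3.4), we find that on $\mathcal E$,

$$|\hat x_j|+|\tilde x_j|\lesssim1+\tau\log n,\qquad\hat w_j=w_j+\tilde O(\tau^2n^{-1/2}).\tag{5.12}$$

Let $\mathcal F_j$ be the $\sigma$-field generated by $z_1,\dots,z_j$, and let $\mathcal E_j\supset\mathcal E$ be the event that (5.4) holds for the index $j$. Then $\omega_j$ and $\mathcal E_j$ are $\mathcal F_{j-1}$-measurable, and $\tilde x_j=x_j-\omega_j\cdot z_j$ is $\mathcal F_j$-measurable.

We shall also use Lindeberg's replacement bound. Let $U=\sum_sa_s\xi_s$, where the $\xi_s$ are independent, standardised and satisfy (2.3). If $v\ge0$ and $g$ is smooth with derivatives of polynomial growth, then

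$$|Eg(U)-Eg(v^{1/2}\zeta)|\le C\big\{\big||a|^2-v\big|\,[g'']+\|a\|_\infty|a|^2\,[g''']\big\}.\tag{5.13}$$

Here $[g]$ is the supremum of $\{Eg(U')^2\}^{1/2}$ over variables $U'$ such that $E|U'|^l\le\{Cl(|a|^2+v)\}^{l/2}$ for all $l\ge1$. In particular, $[g]\le\|g\|_\infty$. To obtain (5.13), replace the $\xi_s$ by normal variables one at a time, bounding the integral form of each third-order Taylor remainder by the Cauchy–Schwarz inequality. Then change the variance using $\partial_vEg(v^{1/2}\zeta)=\frac12Eg''(v^{1/2}\zeta)$.

5.3. *Proof of Theorem 3.2 when $r\le n/4$.* Here $\eta=1/2$, so $\lesssim$ hides only constants. Choose $C_1$ so that $v_j\le\bar v$, and $w_j\le\bar v$ on $\mathcal E_j$. Write $W_v=W_{b,v}$ and $\Lambda=\exp(\bar v/b^2)$. By (3.5),

$$n^{-1/4}\le b\le1,\qquad\tau=\tilde O(b),\qquad\Lambda\le n^\epsilon,\qquad b^\beta\le C\rho(n,r).$$

Call a quantity *admissible* if it is $O(b^\beta)$. Every quantity of the form

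$$n^{-1/2}\{C+\tilde O(b^{1/2}\Lambda^2)\}\tag{5.14}$$

is admissible. If $b\le n^{-6\epsilon}$, it is $O(n^{-1/2})$, and $n^{-1/2}\le b^\beta$. Otherwise it is $O(n^{-1/2+3\epsilon})$, while $b^\beta\ge n^{-3/10}$.

Integration by parts in the Fourier integral gives, for $0\le v\le\bar v$ and $k=0,1$,

$$|W_v^{(k)}(u)|\le Ce^{v/b^2}b^{-k-1}(1+|u|/b)^{-3}.\tag{5.15}$$

Moreover, $EW_v(u+v^{1/2}\zeta)=W_0(u)$ and $\partial_vW_v=-\frac12W_v''$. The latter identity gives $W_v*g=W_0*g-\frac12\int_0^vW_s'*g'\,ds$. Hence, if $|g(u)|+|g'(u)|\le C(1+|u|)$, then

$$|(W_v*g)(y)|\le(1+|y|)\{C+\tilde O(b\Lambda)\}.\tag{5.16}$$

The factor $1+|y|$ can be omitted if $g$ and $g'$ are bounded.

*Step 1: sampling error.* We work on $\mathcal E$, conditionally on the first $m$ curves. Let $p_j$ and $p_{jk}$ be the densities of $Y_j$ and $(Y_j,Y_k)$. Then $p_j\le2B$, and we claim that

$$\|p_{jk}-p_j\otimes p_k\|_\infty=\tilde O(\tau)\qquad(j\ne k).\tag{5.17}$$

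By (5.11), $(Y_j,Y_k)^T=N(X_j,X_k)^T+U$, where $N=\mathrm{Id}+\tilde O(n^{-1/2})$, $U$ is independent of $(X_j,X_k)$, and $E'|U|=\tilde O(\tau)$. Thus

$$p_{jk}(y)=|\det N|^{-1}E'(f_j\otimes f_k)\{N^{-1}(y-U)\}.$$

The function $f_j\otimes f_k$ is Lipschitz, so removing $U$ costs $\tilde O(\tau)$. A Lipschitz sub-Gaussian density is at most $Ce^{-cu^2}$. Treating $|y|\le\log n$ and $|y|>\log n$ separately, we see that replacing $N$ by $\mathrm{Id}$ costs $\tilde O(n^{-1/2})$. The same argument gives $\|p_j-f_j\|_\infty=\tilde O(\tau)$, and (5.17) follows.

Put $\bar f_j=E'\hat f_j$, and expand $G(\hat f_j)$ about $\bar f_j$ in (3.6). By (5.15), $E'\{\hat f_j(u)-\bar f_j(u)\}^2\le C\Lambda^2/(nb)$. The quadratic remainder therefore contributes at most $C\Lambda^3/(nb)\le Cn^{-1/2}$ in mean.

The linear term is an average of $n-m$ independent centred copies of $r^{-1}\sum_jF_j(Y_j)$, where

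$$F_j(y)=\int W_{\hat w_j\wedge\bar v}(\hat x_j-u)\,G'\{\bar f_j(u)\}\,W_{v_j}(u-y)\,du.$$

We have $\|F_j\|_1\le C\Lambda^2$ and $\|F_j\|_\infty\le C\Lambda^2/b$. By (5.17), the standard deviation of the linear term is at most

$$C\Lambda^2(nrb)^{-1/2}+n^{-1/2}\tilde O(\tau^{1/2}\Lambda^2).$$

The second summand has the form (5.14). If $\bar v\le b^2$, then $\Lambda\le e$ and the first is admissible by (3.5). Otherwise $rb\ge nb^3/C_1\ge n^{1/4}/C_1$, and the first is $O(n^{-1/2})$. So we may replace $\hat f_j$ by $\bar f_j$.

*Step 2: noise in the sample scores.* Let $f_{j,\sigma}$ be the density of $\sigma X_j$. The second and third derivatives of $W_{v_j}*f_{j,\sigma_j}$ are bounded by $C\Lambda$ and $C\Lambda/b$, respectively. Hence (5.11) and (5.13) give

$$\|\bar f_j-W_0*f_{j,\sigma_j}\|_\infty=\tilde O(b\Lambda n^{-1/2}).$$

The outer convolution multiplies this error by at most $C\Lambda$, which leaves it admissible. We may therefore replace the $j$th term of $\hat\ell$ by $\Phi_j(\hat x_j,\hat w_j\wedge\bar v,\sigma_j)$, where

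$$\Phi_j(y,w,\sigma)=\{W_w*G(W_0*f_{j,\sigma})\}(y).$$

*Step 3: passage to residuals.* For $\sigma\in[1/2,2]$, the function $G(W_0*f_{j,\sigma})(u)$ has two bounded derivatives in $u$. Its $\sigma$-derivative, and the $u$-derivative of the latter, are $O(1+|u|)$. By (5.15) and (5.16), for $w\le\bar v$,

$$|\partial_y\Phi_j|+\frac{|\partial_\sigma\Phi_j|}{1+|y|}\le C+\tilde O(b\Lambda),\qquad|\partial_w\Phi_j|\le C\Lambda,\qquad|\partial_y^3\Phi_j|\le C\Lambda/b.\tag{5.18}$$

In view of (3.3), (5.11) and (5.12), replacing the $j$th term by $\Psi_j=\Phi_j(\tilde x_j,w_j,1)$ costs at most

$$\Delta_j\{C+\tilde O(b\Lambda)\}+\tilde O(b^2\Lambda n^{-1/2})$$

on $\mathcal E$. The expectation of this bound has the form (5.14).

*Step 4: noise in the scores of $x$.* On $\mathcal E_j$, apply (5.13) conditionally on $\mathcal F_{j-1}$, with $a=-\omega_j$ and $v=w_j$. Using (5.4) and (5.18), we obtain

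$$E(\Psi_j\mid\mathcal F_{j-1})=\{W_0*G(W_0*f_j)\}(x_j)+\tilde O(b^2\Lambda n^{-1/2})=\log f_j(x_j)+O(b^\beta).$$

The last step holds because $W_0$ is a kernel of infinite order, and both $f_j$ and $G(f_j)$ have $\beta$ bounded derivatives.

The conditional variance of $\Psi_j$ on $\mathcal E_j$ is at most $w_j\|\partial_y\Phi_j\|_\infty^2$. The variables $1_{\mathcal E_j}\{\Psi_j-E(\Psi_j\mid\mathcal F_{j-1})\}$ are martingale differences, so their average has $L_2$ norm at most $\tau r^{-1/2}\{C+\tilde O(b\Lambda)\}$. This has the form (5.14), since $\tau r^{-1/2}=n^{-1/2}$. As $\mathcal E\subset\mathcal E_j$ for every $j$, the risk is $O(b^\beta)$. ∎

5.4. *Proof of Theorem 3.2 when $r>n/4$.* The omitted indices contribute at most $(1-r_0/r)\log B\le C\{\eta+(1-n/r)_+\}$. It suffices to show that the others contribute $O(\eta)$.

*Step 1: the densities.* Let $f_j^*$ be the deterministic function obtained from (3.7) on replacing $\hat\mu_{jl}$ by $\mu_{jl}=EX_j^l$. It is a truncated Taylor expansion of $EW_{b_j,0}(\cdot-X_j)$. We have $\|W_{b_j,0}^{(l)}\|_\infty\le b_j^{-l-1}$ and $E|X_j|^l\le(Cl)^{l/2}$. If $C_2$ is large, the Taylor remainder is therefore at most $k_j^{1/2}2^{-k_j}$. Adding the kernel bias gives

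$$\|f_j^*-f_j\|_\infty\le Ck_j^{-\beta/2}.\tag{5.19}$$

The Hermite polynomials satisfy $\partial_yH_l=lH_{l-1}$, $\partial_vH_l=-\frac12\partial_y^2H_l$ and $|H_l(y;v)|\le E(|y|+v^{1/2}|\zeta|)^l$. On $\mathcal E$, the last bound and (5.11) give $E'H_l(Y_j;v_j)^2\le\{Cl(1+v_j)\}^l$, which controls the variance of $\hat\mu_{jl}$.

For the bias, apply (5.13) to $g(u)=E'H_l(\sigma_jX_j+u;v_j)$. Then $Eg(v_j^{1/2}\zeta)=\sigma_j^l\mu_{jl}$, and both $[g'']$ and $[g''']$ are at most $l^3\{Cl(1+v_j)\}^{l/2}$. Since $k_j\le C\log n$ and $n-m\ge\eta n$, (5.11) yields

$$E'|\hat\mu_{jl}-\mu_{jl}|\le\tilde O(n^{-1/2})\{Cl(1+v_j)\}^{l/2}\qquad(1\le l<k_j).$$

Using $l!\ge(l/e)^l$ and $(k_j/l)^l\le e^{k_j}$, we deduce that, if $c_1$ is small,

$$E'\|\hat f_j-f_j^*\|_\infty\le\tilde O(n^{-1/2})(2+v_j)^{Ck_j}\le n^{-1/4}.\tag{5.20}$$

*Step 2: the functional.* Suppose $y$ and $w$ are $\tilde O(1)$. By (3.8), $Q(g;y,w)$ and its partial derivatives of order at most three are bounded by $(\log n)^{Cd}\|g\|_\infty=n^{o(1)}\|g\|_\infty$. The same bound holds in $L_2$ if $y$ is sub-Gaussian with mean and scale $\tilde O(1)$.

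Put $g_j^*=G(f_j^*)$. By (3.3), (5.12) and (5.20), on $\mathcal E$ we may replace the $j$th term in (3.9) by $\Psi_j=Q(g_j^*;\tilde x_j,w_j)$, at an expected cost of $n^{-1/4+o(1)}$. On $\mathcal E_j$, (5.4) and (5.13) give

$$E(\Psi_j\mid\mathcal F_{j-1})=Vg_j^*(x_j)+O(n^{-1/2+o(1)}),\qquad E(\Psi_j^2\mid\mathcal F_{j-1})\le n^{o(1)}.$$

As in Section 5.3, the martingale part contributes $n^{-1/2+o(1)}$. By (3.8) and (5.19),

$$|Vg_j^*(x_j)-\log f_j(x_j)|\le C(k_j^{-\beta/2}+d^{-\beta}).$$

Finally, $d^{-\beta}\le\eta$ and $2+v_j\le2m/(m-j+1)$, so

$$\frac1r\sum_{j\le r_0}k_j^{-\beta/2}\le\frac{C\eta}m\sum_{l=1}^m\{\log(2m/l)\}^{\beta/2}\le C\eta.$$

This completes the proof. ∎

5.5. *Proof of Lemma 4.1.* Put $N=\Theta_r^{1/2}\Gamma\Theta_r^{-1/2}$ and $O=\exp(N-N^T)$. Then $O$ is orthogonal and $T=\exp(\Gamma-\Gamma')$, where $\Gamma'=\Theta_r^{-1}\Gamma^T\Theta_r$. With $a=q^{\log^2\nu}$, (2.2) gives $\|\Gamma'\|\le a\nu^6$.

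Since $\Gamma^2=\Gamma'^2=0$, only alternating products of $\Gamma$ and $\Gamma'$ appear in the exponential series. There are two of each positive length. Every such product other than $\Gamma$ contains $l\ge1$ factors $\Gamma'$ and at most $l+1$ factors $\Gamma$. Its norm is at most $\nu^6(a\nu^{12})^l\le a\nu^{18}$. Hence $\|T-\mathrm{Id}-\Gamma\|\le4a\nu^{18}$, and the same argument applies to $T^{-1}$. Result (4.1) follows because $a$ decreases faster than any power of $\nu$. ∎

5.6. *Proof of Theorem 4.1.* Fix an orthonormal basis $(\psi_j^0)$. Given $\Gamma$ as in Lemma 4.1, take $\psi_j=\sum_{k\le r}O_{kj}\psi_k^0$ for $j\le r$. For $j>r$ take $\psi_j=\psi_j^0$ and $f_j=\phi$, so that these coordinates carry no information. Observing $X$ then amounts to observing

$$\Big(\theta_k^{-1/2}\int_{\mathcal I}X\psi_k^0\Big)_{k\le r}=T\xi,\qquad\xi=(X_1,\dots,X_r)^T.$$

We first show that, if $\|\Gamma\|_F\le\nu^6$, we may replace this observation by

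$$(\mathrm{Id}+\Gamma)\xi.\tag{5.21}$$

By (4.1), $(\mathrm{Id}+\Gamma)^{-1}T=\mathrm{Id}+N$ with $\|N\|\le2\nu^{-14}$. Every score density used below satisfies $|f'(u)|\le C(1+|u|)f(u)$. The density $F$ of $\xi$ therefore satisfies $\int|\nabla F(y)|\,|y|\,dy\le Cr$. It follows that the $s$-derivative of $\det(\mathrm{Id}+sN)F\{(\mathrm{Id}+sN)y\}$ has $L_1$ norm at most $Cr\|N\|$ for $0\le s\le1$. For the whole sample, the replacement thus costs $Cnr\nu^{-14}=o(1)$ in total variation.

It suffices to achieve a separation proportional to the largest term in (2.5). We give four constructions. Score densities that are not specified equal $\phi$.

*The second term.* Let $K$ be smooth and supported on $[-1,1]$, with $K(0)=1$ and vanishing moments of orders 0, 1 and 2. If $c_0$ is small and $0<b\le1$, then

$$f=\phi+c_0b^\beta K(\cdot/b)\tag{5.22}$$

is a standardised density satisfying (2.3). Take $x=0$, the basis $(\psi_j^0)$ and $b=(nr)^{-1/(2\beta+1)}$. Compare $f_1=\dots=f_r=\phi$ with $f_1=\dots=f_r=f$. The values of $\ell$ differ by at least $cb^\beta$. The Kullback–Leibler divergence between the samples is at most $Cc_0^2nrb^{2\beta+1}\le1/2$, so their total variation distance is at most $1/2$.

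*The first term.* We may assume $r\ge n^{1/(2\beta)}$, since otherwise the second term is larger. Put $k=\lfloor r/3\rfloor$, and let $I$ and $J$ be the first and last $k$ indices in $\{1,\dots,r\}$. Take $x=\frac M2\sum_{j\le r}\theta_j^{1/2}\psi_j^0$. Compare $\Gamma=0$ with the matrix whose entries on $J\times I$ all equal $1/(kn^{1/2})$.

In model (5.21) the Kullback–Leibler divergence is $n\|\Gamma\|_F^2/2=1/2$. The first $r$ scores of $x$ form the vector $\frac M2T^{-1}(1,\dots,1)^T$. By (4.1), up to an error $O(\nu^{-19})$, those in $J$ change from $M/2$ to $(1-n^{-1/2})M/2$ and the others do not change. Hence (2.4) holds, and the values of $\ell$ differ by at least $cn^{-1/2}$.

*The third term.* We may assume $n^{1/2}\le r\le2n$, since otherwise this term is at most twice the first or the fourth. Keep $k$, $I$ and $J$ as above, and take $x=0$. Put

$$b^2=\frac k{160\,n\log n},\qquad a=c_0b^\beta,$$

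$$f(u)=\phi(u)\big[1+a\{\cos(u/b)-\alpha_0-\alpha_1\cos u\}\big],$$

where $\alpha_0=(1-b^{-2})e^{-1/(2b^2)}$ and $\alpha_1=e^{1/2}b^{-2}e^{-1/(2b^2)}$. These choices give $f$ mass one, mean zero and variance one. Also $|\alpha_0|+|\alpha_1|\le n^{-70}$, and (2.3) holds if $c_0$ is small.

Under both priors, let the entries of $\Gamma$ on $J\times I$ be independent $N(0,1/n)$. For $j\in J$, take $f_j=\phi$ under one prior and $f_j=f$ under the other. The values of $\ell(0\mid r)$ differ by at least $ca$, which is of the required order.

We have $\|\Gamma\|_F\le\nu^6$ with probability tending to one, so we may use (5.21). Condition on the $n\times k$ matrix $Z$ of observed coordinates in $I$. It has independent standard normal entries under both priors. The data columns indexed by $J$ are then independent copies of

$$y=z+Z\gamma,\qquad\gamma\sim N(0,n^{-1}\mathrm{Id}),$$

where $z$ has $n$ independent entries with density $\phi$ or $f$. Call the two laws of $y$ $L_0$ and $L_1$. Let $L^\circ$ be the measure obtained when $f$ is replaced by $\phi(u)\{1+a\cos(u/b)\}$. Then $\|L_1-L^\circ\|_1\le n^{-60}$, and

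$$\frac{dL^\circ}{dL_0}(y)=E_0\Big[\prod_{i=1}^n\{1+a\cos(z_i/b)\}\Bigm|y\Big]=\sum_{s\in\{0,\pm1\}^n}(a/2)^{|s|^2}E_0(e^{is\cdot z/b}\mid y).$$

Here $E_0$ refers to the Gaussian model. In that model $z$ is conditionally Gaussian given $y$, with covariance $\Sigma(\mathrm{Id}+\Sigma)^{-1}$, where $\Sigma=ZZ^T/n$.

The event $\mathcal G=\{\|Z\|\le3n^{1/2}\}$ has probability at least $1-e^{-n/2}$. On it, the conditional covariance dominates $\Sigma/10$, and so

$$|E_0(e^{is\cdot z/b}\mid y)|\le\exp\{-|Z^Ts|^2/(20nb^2)\}.$$

There are $2^l\binom nl$ vectors $s$ with $|s|^2=l$. For each of them, $|Z^Ts|^2$ is distributed as $l$ times a chi-squared variable with $k$ degrees of freedom. Averaging over $Z$, we obtain

$$E\big(1_{\mathcal G}\|L^\circ-L_0\|_1\big)\le\sum_{l=1}^n\binom nla^l\Big(1+\frac l{10nb^2}\Big)^{-k/2}.\tag{5.23}$$

If $l\le10nb^2$, the last factor is at most $\exp\{-lk/(40nb^2)\}=n^{-4l}$, so these terms sum to at most $2n^{-3}$. The remaining terms sum to at most $2^{-k/2}e^{na}\le e^{-k/4}$, because $na\le nb^2\le k/160$. Since $k\ge n^{1/2}/4$, (5.23) is $O(n^{-3})$. There are only $k\le n$ columns in $J$, so the total variation distance between the two marginal distributions tends to zero.

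*The fourth term.* We may assume $r>n+r^{1/2}$, since otherwise this term is at most $n^{-1/2}$. Take $x=0$, $I=\{1,\dots,n\}$ and $J=\{j:(n+r)/2<j\le r\}$. Under both priors, let the entries of $\Gamma$ on $J\times I$ be independent $N(0,r^8)$. By Markov's inequality, $P(\|\Gamma\|_F>r^6)\le r^{-2}$. For $j\in J$, compare $f_j=\phi$ with the density (5.22) for $b=1$. The values of $\ell$ differ by at least $c(1-n/r)$.

Now $Z$ is a square Gaussian matrix. The norm of each row of $Z^{-1}$ is the reciprocal of the distance from one column of $Z$ to the span of the others, and so is distributed as $1/|\zeta|$. Hence $\|Z^{-1}\|_F\le n^{5/2}$ with probability at least $1-1/n$.

Given $Z$, write $z+Z\gamma=Z(\gamma+Z^{-1}z)$, where $\gamma\sim N(0,r^8\mathrm{Id})$. For either score density, the law of this vector is within total variation distance

$$\tfrac12r^{-4}E(|Z^{-1}z|\mid Z)\le\tfrac12r^{-4}\|Z^{-1}\|_F$$

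of the law of $Z\gamma$. Summing over $J$, we find that the two marginal distributions in model (5.21) are within $n^{-1}+r^{-1/2}=o(1)$ of each other. ∎

## APPENDIX: PROOF OF COROLLARY 2.2

We need a uniform version of the small-ball approximation. As in Delaigle and Hall (2010), we split $\|X-x\|^2$ at the index $r$. Let $\mathcal V$ be the volume of the ellipsoid $\{u\in\mathbb R^r:\sum_{j\le r}\theta_ju_j^2\le h^2\}$. We show that, uniformly over $\mathcal C_\theta$,

$$|\log p(x\mid h)-\log\mathcal V-r\ell(x\mid r)|\le C\log^2(2r).\tag{A.1}$$

On the ellipsoid, $|u_j|\le q^{(r-j)/2}/(2B^2)$, so $|f_j(x_j+u_j)/f_j(x_j)-1|\le q^{(r-j)/2}/2$. Thus $\prod_{j\le r}f_j(x_j+u_j)$ lies between constant multiples of $e^{r\ell(x\mid r)}$. Replacing $h^2$ by $h^2\{1-1/(2r)\}$ reduces the volume by a factor of at most 2. Hence

$$c\,P\Big\{\sum_{j>r}\theta_j(X_j-x_j)^2\le\frac{h^2}{2r}\Big\}\le\frac{p(x\mid h)}{\mathcal Ve^{r\ell(x\mid r)}}\le C.$$

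Put $U_k=X_{r+1+k}-x_{r+1+k}$. The event on the left occurs if $\sum_{k\ge0}q^kU_k^2\le1/(8B^4r)$. Let $k_0=\lceil C\log(2r)\rceil$. By Markov's inequality, the terms with $k\ge k_0$ use at most half of this allowance with probability at least $1/2$. The other terms use at most half if $|U_k|\le cr^{-1/2}$ for each $k<k_0$. By (2.3), (2.4) and independence, that event has probability at least $(cr^{-1/2})^{k_0}$. This proves (A.1).

Since $\mathcal V$ is known on $\mathcal C_\theta$, the minimax error for $\log p(x\mid h)$ differs from $r\mathcal R_\theta(n,r)$ by at most $C\log^2(2r)$. Uniformly in $r\ge n^{1/2}\log^3n$, this difference is $o(rn^{-1/2})$, and so $o\{r\rho(n,r)\}$. The corollary follows from Theorem 2.1. ∎
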